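\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\problem}{\textsc{Multi-Sink} $\alpha$-\textsc{Commodity Flow}}

\title{The Approximability of Multi-Sink $\alpha$-Commodity Flow\\
up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

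\begin{document}
\maketitle

\begin{abstract}
Disser and Weckbecker introduced \problem{} as a natural problem on which
the greedy algorithm has approximation ratio exactly
$\alpha\frac{\e^\alpha}{\e^\alpha-1}$, its worst case over all
$\alpha$-augmentable objectives. We ask whether other efficient algorithms
must also lose a factor linear in $\alpha$, and show that the true threshold
is exponentially smaller. Let
$\kappa(\alpha)=(1+o(1))\frac{\ln\alpha}{\ln\ln\alpha}$ be the least positive
integer whose factorial is at least $\alpha$. We give a deterministic
polynomial-time $(\kappa(\alpha)+1)$-approximation, and we prove that a ratio
of $\kappa(\alpha)-K$ is NP-hard to achieve, for an absolute constant $K$.
We also construct an efficiently computable surrogate objective on which the
ordinary greedy algorithm yields a $(1+o(1))\kappa(\alpha)$-approximation of
the flow objective, for all cardinalities at once. Both algorithms apply more
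generally to finding a sparse vector of largest sum in the intersection of
$\alpha$ polymatroids.
\end{abstract}

\section{Introduction}

We study sparse packing problems of the form
\begin{equation}\label{eq:problem}
\begin{aligned}
\max\ & x(T)\\
\mathrm{s.t.}\ & |\supp x|\le k\\
& x\in P:=P_1\cap\dots\cap P_\alpha,
\end{aligned}
\end{equation}
where $T$ is a finite set, $k\in[|T|]:=\{1,\dots,|T|\}$, and
$x(S):=\sum_{t\in S}x_t$. Each $P_i$ is a \emph{polymatroid}, i.e.,
\[
P_i=\{x\in\R_{\ge0}^T\mid x(S)\le r_i(S)\text{ for all }S\subseteq T\}
\]
for a monotone, submodular function $r_i$ with $r_i(\emptyset)=0$.
Equivalently, the task is to maximize
\begin{equation}\label{eq:f}
f(X):=\max\{x(T)\mid x\in P,\ \supp x\subseteq X\}
\end{equation}
over all $X\subseteq T$ with $|X|\le k$. We denote the optimum by $\opt_k$.
An algorithm has \emph{approximation ratio} at most $\rho$ if its output
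always satisfies $f(X)\ge\opt_k/\rho$. In statements about running time, the
$r_i$ are integer-valued and given by oracles, and \emph{polynomial} means
polynomial in $|T|$, $\alpha$, and the encoding length of the numbers
$r_i(T)$.

The motivating special case is the following problem of Disser and
Weckbecker. It describes the placement of $k$ machines, each of which needs
$\alpha$ resources and produces as much as its scarcest resource permits.

\begin{defn}[\cite{DW}]\label{def:flow}
An instance of \problem{} consists of a directed graph $(V,E)$, a source
$s\in V$, sinks $T\subseteq V\setminus\{s\}$, and capacity functions
$\mu_1,\dots,\mu_\alpha$ on $E$. The goal is to select $k$ sinks so as to
maximize
\[
f(X)=\max_{\vartheta_1,\dots,\vartheta_\alpha}\ \sum_{t\in X}\
\min_{i\in[\alpha]}\ex_{\vartheta_i}(t).
\]
Here, $\ex$ denotes inflow minus outflow, and $\vartheta_i$ ranges over all
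flows $0\le\vartheta_i\le\mu_i$ whose excess is nonnegative on $T$ and zero
outside $T\cup\{s\}$.
\end{defn}

The \emph{greedy algorithm} for a set function starts from the empty set and
repeatedly adds an element of largest marginal gain. Disser and
Weckbecker~\cite{DW} proved that the flow objective is
\emph{$\alpha$-augmentable} in the sense of Bernstein et al.~\cite{BDGH}:
whenever $Y\nsubseteq X$, some element of $Y\setminus X$ has marginal gain at
least $(f(X\cup Y)-\alpha f(X))/|Y|$ at $X$. By~\cite{BDGH}, the greedy
algorithm therefore has ratio at most $\alpha\frac{\e^\alpha}{\e^\alpha-1}$,
and networks constructed in~\cite{DW} show that this is tight for every
$\alpha\in\N$. We are not aware of any other guarantee for the problem.

These networks only defeat one algorithm, which raises the question of how
hard the problem itself is. There are two reasons to expect a threshold linear
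in $\alpha$. For $\alpha=1$, the problem contains maximum coverage, so the
greedy ratio is best possible unless $\mathrm P=\mathrm{NP}$~\cite{Feige}.
And the other standard example of an $\alpha$-augmentable problem,
$\alpha$-dimensional matching, is hard to approximate within
$\Omega(\alpha)$~\cite{LST,HM}.

\paragraph{Our results.}
We show that the threshold is instead given by the inverse factorial
\[
\kappa(\alpha):=\min\{c\in\N\mid c!\ge\alpha\}
=(1+o(1))\frac{\ln\alpha}{\ln\ln\alpha},
\]
where $\N=\{1,2,\dots\}$. To state the upper bound, let $N$ be a Poisson
variable of mean $1$, let $\tau_c:=\E[(N-c)^+]$, and set
\[
\rho(\alpha):=\min\Bigl\{\frac{c}{1-\alpha\tau_c}\Bigm| c\in\N,\
\alpha\tau_c<1\Bigr\}.
\]

\begin{thm}\label{thm:upper}
Problem~\eqref{eq:problem}, and in particular \problem, has a deterministic
polynomial-time algorithm with approximation ratio at most
\[
\rho(\alpha)\le\kappa(\alpha)+1.
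\]
\end{thm}

We have $\rho(1)=\frac{\e}{\e-1}$. Since $\rho(3)\le2/(4-9/\e)<3$, and
$\kappa(\alpha)+1\le\alpha$ for $\alpha\ge4$, the theorem improves on the
greedy algorithm for every $\alpha\ge3$ (cf.~Table~\ref{tab:ratios}). It gives
no improvement for $\alpha=2$.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccccc}
$\alpha$ & 1 & 2 & 3 & 4 & 10 & 100 & 1000\\\hline
greedy~\cite{DW} & 1.58 & 2.31 & 3.16 & 4.07 & 10.00 & 100.00 & 1000.00\\
$\rho(\alpha)$ & 1.58 & 2.52 & 2.90 & 3.31 & 3.91 & 5.37 & 6.63
\end{tabular}
\caption{Approximation ratios, rounded to two decimals.}\label{tab:ratios}
\end{table}

Our second result is that Theorem~\ref{thm:upper} is optimal up to an additive
constant (cf.~Proposition~\ref{prop:gap}).

\begin{thm}\label{thm:lower}
There is an absolute constant $K$ such that, for every sufficiently large
fixed $\alpha$, it is NP-hard to approximate \problem{} within
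\[
\kappa(\alpha)-K.
\]
This holds even if all capacities are $0$ or $1$ and all directed paths have
at most two arcs.
\end{thm}

The algorithm behind Theorem~\ref{thm:upper} needs to know $k$. The greedy
algorithm does not: it builds one ordering of the sinks that serves all
cardinalities, which is why it is of interest in~\cite{BDGH,DW}. Our third
result is that this feature costs only a factor $1+o(1)$. In fact, one can
keep the greedy algorithm and change the function to which it is applied
(cf.~Propositions~\ref{prop:augment} and~\ref{prop:incremental}).

\begin{thm}\label{thm:incremental}
For all polymatroids $P_1,\dots,P_\alpha$, there is a monotone function
$g\colon2^T\to\R_{\ge0}$, computable in polynomial time, whose greedy
solutions $S_1\subseteq S_2\subseteq\dots$ satisfy
\[
\opt_k\le(1+o(1))\,\kappa(\alpha)\,f(S_k)\qquad\text{for all }k\in[|T|].
\]
The term $o(1)$ depends only on $\alpha$.
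\end{thm}

The instances in Theorem~\ref{thm:lower} are fractional matching problems, so
we also settle a question that can be stated without reference to flows.

\begin{cor}\label{cor:matching}
Consider the problem of selecting $k$ edges of an $\alpha$-partite,
$\alpha$-uniform hypergraph so as to maximize their fractional matching
number. Unless $\mathrm P=\mathrm{NP}$, the best approximation ratio
achievable in polynomial time is $\kappa(\alpha)\pm O(1)$.
\end{cor}

Both algorithms overload the polymatroids by a factor of about
$\kappa(\alpha)$ and scale down at the end. They keep track of how much mass
exceeds each multiple of the capacities. Adding an entire optimum solution
shifts this profile by at most one level, and submodularity allows us to
divide the cost of the shift among the $k$ elements of the optimum
(Lemma~\ref{lem:exchange}).

\paragraph{Related Work.}
For $\alpha=1$, the function $f$ is submodular, and the ratio
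$\frac{\e}{\e-1}$ is due to Nemhauser, Wolsey, and Fisher~\cite{NWF}. The case
$\alpha=2$ of the flow problem corresponds to the bridge-flow problem of
Bernstein et al.~\cite{BDGH}. If the $P_i$ are matroid polytopes and $x$ has
to be integral, then~\eqref{eq:problem} becomes $\alpha$-matroid intersection.
Lee, Svensson, and Thiery~\cite{LST} proved a linear lower bound for that
problem, already for $\alpha$-dimensional matching. Hajiaghayi and
Mittal~\cite{HM} recently determined its threshold to be
$(\frac14+o(1))\alpha$, assuming $\mathrm{NP}\nsubseteq\mathrm{BPP}$.
Restricting the support of $x$ is thus exponentially cheaper than requiring
integrality.

Bounds of order $\log\alpha/\log\log\alpha$ are familiar from the randomized
rounding of Raghavan and Thompson~\cite{RT}. In the special case of
Corollary~\ref{cor:matching}, an upper bound of this order follows from
rounding the natural linear relaxation and deleting overloaded edges, in the
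spirit of~\cite{BKNS}. For general networks, that relaxation has an unbounded
gap (Example~\ref{ex:gap}). Our first algorithm can be read as the method of
pessimistic estimators~\cite{Raghavan}, applied to sampling from an unknown
optimum solution.

Optimizing an auxiliary objective is the idea of non-oblivious local
search~\cite{KMSV,FW}, and an objective that changes with the number of
remaining steps appears in the distorted greedy algorithm of Harshaw et
al.~\cite{HFWK}. The overflows that we penalize encode the principal partition
of a polymatroid. Hathcock et al.~\cite{HJPSZ} used this structure, in the
form of water levels, for online assignment under a single polymatroid.
Comparison with a Poisson variable in the convex order was used for
multi-coverage by Barman et al.~\cite{BFGG}.

Our reduction follows the scheme of Feige~\cite{Feige}, which composes a
multi-prover system with a partition gadget. What is specific to our setting
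is a gadget of size $c!\cdot c^{O(1)}$ that loses a factor of almost exactly
$c$ against fractional solutions, however their support is distributed.

\section{Polymatroids and Overflow}\label{sec:overflow}

In this section, we develop the two estimates that both algorithms use. We
first recall why Definition~\ref{def:flow} is a special case
of~\eqref{eq:problem}; the underlying fact is classical
(cf.~\cite{Megiddo}). Rational capacities may be scaled to integers. Let
$\delta^-(Z)$ be the set of arcs entering $Z$, and let
\[
r_i(S):=\min\{\mu_i(\delta^-(Z))\mid S\subseteq Z\subseteq V\setminus\{s\}\}.
\]
This function is monotone, submodular, zero on $\emptyset$, and computable by
a minimum cut computation. Given $x\in\R^T_{\ge0}$, connect each $t\in T$ to a
new sink by an arc of capacity $x_t$. The max-flow min-cut theorem then shows
that $x$ is the excess vector of a flow of commodity $i$ if and only if
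$x\in P_i$. As polymatroids are down-closed, $P$ consists of the
coordinatewise minima of such excess vectors. Hence, the flow objective
equals~\eqref{eq:f}.

The obvious way of relaxing the support constraint is of no use, even for one
commodity.

\begin{example}\label{ex:gap}
Take $k^2$ sinks. Each has a private arc of capacity $1$ from $s$, and all
share a further supply of $k$ units through one intermediate vertex. Then
$r_1(S)=k+|S|$ for $S\ne\emptyset$, so $\opt_k=2k$. The all-ones vector has
value $k^2$, lies in $P$, and satisfies $\sum_tx_t/f(\{t\})\le k$.
\end{example}

We therefore keep the support constraint and relax membership in $P$.

\begin{defn}
The \emph{overflow} of $z\in\R_{\ge0}^T$ at level $\lambda\ge0$ is
\[
\ov_\lambda(z):=\sum_{i=1}^\alpha\ov^i_\lambda(z),\qquad\text{where}\quad
\ov^i_\lambda(z):=\max_{S\subseteq T}\bigl(z(S)-\lambda r_i(S)\bigr).
\]
\end{defn}

Directly from the definition, $\ov_\lambda(z)$ is nonnegative, convex and
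non-decreasing in $z$, and convex and non-increasing in $\lambda$. Moreover,
for $\sigma>0$,
\begin{equation}\label{eq:basic}
\ov_\lambda(0)=0,\qquad\ov_0(z)=\alpha\,z(T),\qquad
\sigma\ov_\lambda(z/\sigma)=\ov_{\sigma\lambda}(z),
\end{equation}
and $\ov_\lambda$ vanishes on $\lambda P$. Edmonds' rank formula for
polymatroids~\cite{Edmonds} states that
$\max\{y(T)\mid y\in\lambda P_i,\ y\le z\}
=\min_{S\subseteq T}(\lambda r_i(S)+z(T\setminus S))$. In our notation,
\begin{equation}\label{eq:edmonds}
\ov^i_\lambda(z)=\min\{z(T)-y(T)\mid y\in\lambda P_i,\ y\le z\}.
\end{equation}
This lets us convert a vector of small overflow into a solution.

\begin{lem}\label{lem:trim}
For all $z\in\R_{\ge0}^T$ and $\lambda>0$, there is $y\in\lambda P$ with
$y\le z$ and $y(T)\ge z(T)-\ov_\lambda(z)$. In particular,
$\lambda f(\supp z)\ge z(T)-\ov_\lambda(z)$.
\end{lem}

\begin{proof}
Let $y^i$ attain the minimum in~\eqref{eq:edmonds}, and let $y$ be the
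coordinatewise minimum of $y^1,\dots,y^\alpha$. Then $y\in\lambda P$ and
$0\le z-y\le\sum_i(z-y^i)$. Summing over $T$ gives the first claim. The second
follows because $y/\lambda$ is feasible in~\eqref{eq:f} for $X=\supp z$.
\end{proof}

The next lemma bounds the total cost of adding the coordinates of a feasible
vector separately. We write $\chi_t$ for the unit vector of $t\in T$.

\begin{lem}\label{lem:exchange}
For all $z\in\R_{\ge0}^T$, $x\in P$, and $\lambda\ge1$, we have
\[
\sum_{t\in T}\bigl(\ov_\lambda(z+x_t\chi_t)-\ov_\lambda(z)\bigr)
\le\ov_{\lambda-1}(z)-\ov_\lambda(z).
\]
\end{lem}

\begin{proof}
We prove the inequality for each $\ov^i$. Let $\vee$ and $\wedge$ denote the
coordinatewise maximum and minimum. For all vectors $z',z''$ and sets
$S',S''$, comparing coordinates shows that
\[
z'(S')+z''(S'')\le(z'\vee z'')(S'\cup S'')+(z'\wedge z'')(S'\cap S'').
\]
Choosing $S'$ and $S''$ as maximizers for $z'$ and $z''$, and using the
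submodularity of $r_i$, we obtain
\[
\ov^i_\lambda(z')+\ov^i_\lambda(z'')
\le\ov^i_\lambda(z'\vee z'')+\ov^i_\lambda(z'\wedge z'').
\]
Order $T$ arbitrarily, and apply this to $z'=z+\sum_{t'<t}x_{t'}\chi_{t'}$ and
$z''=z+x_t\chi_t$. Since $z'\wedge z''=z$, we get
\[
\ov^i_\lambda(z+x_t\chi_t)-\ov^i_\lambda(z)
\le\ov^i_\lambda\Bigl(z+\sum_{t'\le t}x_{t'}\chi_{t'}\Bigr)
-\ov^i_\lambda\Bigl(z+\sum_{t'<t}x_{t'}\chi_{t'}\Bigr).
\]
The right-hand sides sum to $\ov^i_\lambda(z+x)-\ov^i_\lambda(z)$. Finally,
$x(S)\le r_i(S)$ for all $S$ implies
$\ov^i_\lambda(z+x)\le\ov^i_{\lambda-1}(z)$.
\end{proof}

\section{Greedy Algorithms with Overflow Penalties}\label{sec:algorithms}

In this section, we prove Theorems~\ref{thm:upper} and~\ref{thm:incremental}.
Both algorithms greedily increase a function of the form
$z(T)-\sum_jw_j\ov_j(z)$ with weights $w_j\ge0$. In the first, the weights
depend on the number of remaining steps. In the second, they are fixed, and
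$z$ is re-optimized in every step.

\subsection{A Fixed Cardinality}

Fix $k$ and $c\in\N$. For $m\in\{0,\dots,k\}$, let $N_m$ be the number of
successes in $m$ independent trials of success probability $1/k$, and define
\[
\Psi_m(z):=z(T)-\E\bigl[\ov_{(c-N_m)^+}(z)\bigr].
\]
The algorithm starts with $z^k:=0$. For $m=k-1,\dots,0$, it chooses $t\in T$
and $v\in[0,\min_ir_i(\{t\})]$ so as to maximize $\Psi_m(z^{m+1}+v\chi_t)$,
and sets $z^m:=z^{m+1}+v\chi_t$. An element may be chosen more than once. The
output is $X:=\supp z^0$, which has at most $k$ elements and may be filled up
arbitrarily.

\begin{prop}\label{prop:fixed}
The algorithm can be implemented in time polynomial in $c$ and the input size,
and its output satisfies
\[
f(X)\ge\frac{1-\alpha\tau_c}{c}\,\opt_k.
\]
\end{prop}

\begin{proof}
We start with the running time. Suppose that $z:=z^{m+1}$ is integral, and fix
$t$. For every integer $j\ge0$, we have
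$\ov^i_j(z+v\chi_t)=\max\{a,a'+v\}$, where $a$ and $a'$ are the maxima of
$z(S)-jr_i(S)$ over the sets avoiding and containing $t$, respectively. Both
are integers and can be found by submodular function minimization~\cite{GLS}.
Hence, $v\mapsto\Psi_m(z+v\chi_t)$ is piecewise linear with at most
$\alpha(c+1)$ breakpoints, all of them integral. It suffices to try these and
the endpoints of the interval. All iterates then remain integral, with entries
at most $kr_1(T)$.

For the guarantee, let $x\in P$ have value $\opt_k$ and be supported in a set
$S^*$ of exactly $k$ elements. Let $z:=z^{m+1}$, draw $t\in S^*$ uniformly at
random, and put $z':=z+x_t\chi_t$. Every outcome of $z'$ is a candidate for
$z^m$, and $\E[z'(T)]=z(T)+\opt_k/k$. Lemma~\ref{lem:exchange}
and~\eqref{eq:basic} yield
\begin{align*}
\E[\ov_j(z')]&\le\Bigl(1-\frac1k\Bigr)\ov_j(z)+\frac1k\ov_{j-1}(z)
\qquad\text{for }j\ge1,\\
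\E[\ov_0(z')]&=\ov_0(z)+\frac\alpha k\opt_k.
\end{align*}
When we pass from $N_m$ to $N_{m+1}$, the level $j=(c-N_m)^+$ drops by one
with probability $1/k$ if $j\ge1$, and does not change if $j=0$. Averaging
over $j$ therefore gives
\begin{equation}\label{eq:step}
\Psi_m(z^m)\ge\E[\Psi_m(z')]
\ge\Psi_{m+1}(z^{m+1})+\frac{\opt_k}{k}\bigl(1-\alpha\Pr[N_m\ge c]\bigr).
\end{equation}
We have $\Psi_k(z^k)=0$ and
$\frac1k\Pr[N_m\ge c]=\E[(N_{m+1}-c)^+]-\E[(N_m-c)^+]$. Summing~\eqref{eq:step}
over $m$ and applying Lemma~\ref{lem:trim}, we obtain
\[
c\,f(X)\ge z^0(T)-\ov_c(z^0)=\Psi_0(z^0)
\ge\bigl(1-\alpha\,\E[(N_k-c)^+]\bigr)\opt_k.
\]

It remains to see that $\E[(N_k-c)^+]\le\tau_c$. Every convex function
$\varphi$ satisfies $\varphi(n)\ge\varphi(0)+n(\varphi(1)-\varphi(0))$ for all
integers $n\ge0$, with equality for $n\in\{0,1\}$. Thus, replacing one of the
$k$ trials by an independent Poisson variable of mean $1/k$ cannot decrease
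the expectation of a convex function of their sum. After $k$ replacements, the
sum is distributed as $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $(n-c)^+\le\binom n{c+1}$ for all integers $n\ge0$, we have
\[
\tau_c\le\E\binom N{c+1}=\frac1{(c+1)!}.
\]
For $c=\kappa(\alpha)$, this gives $1-\alpha\tau_c\ge\frac c{c+1}$, and thus
$\rho(\alpha)\le\kappa(\alpha)+1$. In particular, the minimum defining
$\rho(\alpha)$ is attained at some $c\le\kappa(\alpha)$. We run the algorithm
for each such $c$ and return the output for which the lower bound
$\Psi_0(z^0)/c$ on $f(X)$ is largest. By the proof of
Proposition~\ref{prop:fixed}, this bound is at least $\opt_k/\rho(\alpha)$.
\end{proof}

\subsection{All Cardinalities at Once}

We now fix integers $1\le b<c$ with
\begin{equation}\label{eq:bc}
\prod_{\ell=b}^{c-1}\frac\ell b\ge2\alpha,
\end{equation}
and let $w_j:=\prod_{\ell=j}^{c-1}\frac b\ell$ for $j\in\{b,\dots,c\}$. These
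weights satisfy
\begin{equation}\label{eq:weights}
w_{j+1}=\frac jb\,w_j\quad(b\le j<c),\qquad
w_b\le\dots\le w_c=1,\qquad w_b\le\frac1{2\alpha}.
\end{equation}

\begin{defn}
The \emph{surrogate objective} with parameters $b$ and $c$ is
\[
g(X):=\sup\{\Psi(z)\mid z\in\R_{\ge0}^T,\ \supp z\subseteq X\},
\quad\text{where}\quad
\Psi(z):=z(T)-\sum_{j=b}^cw_j\ov_j(z).
\]
\end{defn}

\begin{lem}\label{lem:surrogate}
The supremum defining $g(X)$ is attained by some $z\in cP$. The function $g$
is monotone, satisfies $0\le g\le cf$, and can be evaluated in time polynomial
in $c$ and the input size.
\end{lem}

\begin{proof}
Given $z$, let $y\in cP$ be the vector from Lemma~\ref{lem:trim} for
$\lambda=c$. As $w_c=1$, $\ov_c(y)=0$, and $y\le z$, we have
\[
\Psi(y)\ge z(T)-\ov_c(z)-\sum_{j=b}^{c-1}w_j\ov_j(z)=\Psi(z).
\]
We may thus restrict the supremum to the compact set $cP$, where it is
attained. A maximizer $z\in cP$ satisfies $g(X)\le z(T)\le cf(X)$.
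Monotonicity is clear, and $g\ge\Psi(0)=0$.

By~\eqref{eq:edmonds}, $g(X)$ is the maximum of
$z(T)-\sum_{i,j}w_j(z(T)-y^{ij}(T))$ subject to $\supp z\subseteq X$,
$y^{ij}\in jP_i$, and $y^{ij}\le z$. The ellipsoid method solves this linear
program in polynomial time, with submodular function minimization as the
separation routine~\cite{GLS}.
\end{proof}

The following inequality has the shape of $\alpha$-augmentability, but the
coefficient $\alpha$ is replaced by $2/b$.

\begin{prop}\label{prop:augment}
For all $X,Y\subseteq T$, we have
\[
\sum_{t\in Y}\bigl(g(X\cup\{t\})-g(X)\bigr)\ge f(X\cup Y)-\frac2b\,g(X).
\]
\end{prop}

\begin{proof}
Let $z\in cP$ attain $g(X)$, and let $\Delta_j:=\ov_j(z)-\ov_{j+1}(z)$ for
integers $j\ge0$. The overflow is convex and non-increasing in the level, so
$\Delta_0\ge\Delta_1\ge\dots\ge0$.

We first use that scaling $z$ down does not increase $\Psi$. Let
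$\sigma:=1+1/c$. For $j\le c$, we have $\sigma j\in[j,j+1]$, and convexity
gives $\ov_{\sigma j}(z)\le\ov_j(z)-\frac jc\Delta_j$. With~\eqref{eq:basic},
it follows that
\[
\sigma\Psi(z)\ge\sigma\Psi(z/\sigma)
=z(T)-\sum_{j=b}^cw_j\ov_{\sigma j}(z)
\ge\Psi(z)+\frac1c\sum_{j=b}^cjw_j\Delta_j,
\]
that is,
\begin{equation}\label{eq:scaling}
\sum_{j=b}^cjw_j\Delta_j\le g(X).
\end{equation}
Since $\ov_c(z)=0$ and the weights are non-decreasing, this also bounds the
total penalty:
\[
\sum_{j=b}^cw_j\ov_j(z)=\sum_{\ell=b}^{c-1}(w_b+\dots+w_\ell)\Delta_\ell
\le\sum_{\ell=b}^{c-1}\ell w_\ell\Delta_\ell\le g(X).
\]
Hence $z(T)\le2g(X)$, and therefore
\begin{equation}\label{eq:lowest}
\Delta_{b-1}\le\frac{\Delta_0+\dots+\Delta_{b-1}}b\le\frac{\ov_0(z)}b
\le\frac{2\alpha}b\,g(X).
\end{equation}

Now let $x\in P$ attain $f(X\cup Y)$. For every $t$, the vector $z+x_t\chi_t$
is supported in $X\cup\{t\}$. Elements of $X$ have marginal gain zero, so
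Lemma~\ref{lem:exchange} yields
\begin{align*}
\sum_{t\in Y}\bigl(g(X\cup\{t\})-g(X)\bigr)
&\ge\sum_{t\in X\cup Y}\bigl(\Psi(z+x_t\chi_t)-\Psi(z)\bigr)\\
&\ge f(X\cup Y)-\sum_{j=b}^cw_j\Delta_{j-1}\\
&\overset{\eqref{eq:weights}}{=}
f(X\cup Y)-w_b\Delta_{b-1}-\frac1b\sum_{j=b}^{c-1}jw_j\Delta_j.
\end{align*}
Each of the two subtracted terms is at most $g(X)/b$, the first
by~\eqref{eq:weights} and~\eqref{eq:lowest}, and the second
by~\eqref{eq:scaling}.
\end{proof}

\begin{prop}\label{prop:incremental}
Let $\emptyset=S_0\subseteq S_1\subseteq\dots$ be the greedy solutions for
$g$. For every $k\in[|T|]$, we have
\[
\opt_k\le c\Bigl(1+\frac2b\Bigr)f(S_k).
\]
\end{prop}

\begin{proof}
Let $S^*$ be a set of $k$ elements with $f(S^*)=\opt_k$. For $0\le m<k$,
Proposition~\ref{prop:augment} with $X=S_m$ and $Y=S^*$ shows that
\[
g(S_{m+1})-g(S_m)\ge\frac1k\Bigl(\opt_k-\frac2b\,g(S_m)\Bigr)
\ge\frac1k\Bigl(\opt_k-\frac2b\,g(S_k)\Bigr).
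\]
Summing over $m$ gives $(1+\frac2b)g(S_k)\ge\opt_k$, and
$g(S_k)\le cf(S_k)$ by Lemma~\ref{lem:surrogate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incremental}]
Let $b:=\lceil\ln\ln(\alpha+2)\rceil$, and let $c>b$ be minimal
with~\eqref{eq:bc}. For any $n\ge b$,
\[
\prod_{\ell=b}^{n}\frac\ell b\ge\frac{n!}{b^n}\ge\Bigl(\frac n{\e b}\Bigr)^n.
\]
For fixed $\varepsilon>0$ and
$n=\lceil(1+\varepsilon)\ln\alpha/\ln\ln\alpha\rceil$, the right-hand side is
$\alpha^{1+\varepsilon-o(1)}$. Thus, $c\le(1+o(1))\kappa(\alpha)$. Since
$b\to\infty$, the theorem follows from Lemma~\ref{lem:surrogate} and
Proposition~\ref{prop:incremental}.
\end{proof}

\begin{rem}
As $f\ge g/c$, Proposition~\ref{prop:augment} implies that $g$ is
$\frac1c$-$\frac2b$-augmentable in the terminology of~\cite{DW}. Using only
this property would lose the factor $c$ once in the maximization of $g$, with
a further loss when returning to $f$. This is why we keep $f$ on the
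right-hand side of Proposition~\ref{prop:augment}.
\end{rem}

\section{Hardness of Approximation}\label{sec:hardness}

In this section, we prove Theorem~\ref{thm:lower}. We need two published
results.

A \emph{label cover instance} consists of a simple bipartite graph with sides
$U$ and $W$, label sets $\Sigma$ and $A$, and a map
$\pi_{uw}\colon\Sigma\to A$ for every edge $uw$. Labels $\sigma_u\in\Sigma$
and $a_w\in A$ \emph{satisfy} the edge $uw$ if $\pi_{uw}(\sigma_u)=a_w$. The
\emph{value} of the instance is the largest fraction of edges satisfied by one
labeling. The following statement is Raz's parallel repetition theorem,
applied to the clause-variable game of Feige's problem 3SAT-5.

\begin{thm}[\cite{Feige,Raz}]\label{thm:labelcover}
There is a constant $\gamma>0$ such that, for every fixed $q\in\N$, it is
NP-hard to distinguish label cover instances of value $1$ from those of value
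at most $2^{-\gamma q}$, even if all vertices of $U$ have degree $d=3^q$, all
vertices of $W$ have degree $D=5^q$, $|\Sigma|=7^q$, and $|A|=2^q$.
\end{thm}

The second result is the $\varepsilon$-net theorem for halfspaces.

\begin{thm}[\cite{HW}]\label{thm:net}
For every finite set $Z\subseteq\R^\nu$ and every $\eta\in(0,\frac12]$, there
is a subset $H\subseteq Z$ of size $O(\frac\nu\eta\log\frac\nu\eta)$ that
meets every open halfspace containing at least $\eta|Z|$ points of $Z$.
\end{thm}

\subsection{A Gadget of Factorial Size}

Fix an integer $c\ge54$, a nonempty finite set $A$ of labels, and $D\in\N$.
We call the elements of $[D]$ \emph{ports}. A \emph{weighting} is a function
$\xi\colon A\times[D]\to\R_{\ge0}$ with $\sum_{a}\xi(a,p)\le1$ for every port
$p$. We write $\|\xi\|$ for its total weight and set
\[
n(\xi):=|\supp\xi|,\qquad
m(\xi):=\max_{a\in A}|\{p\in[D]\mid\xi(a,p)>0\}|.
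\]
A map $h\colon A\to[D]$ is \emph{overloaded} by $\xi$ if
$\sum_a\xi(a,h(a))>1$. With $\theta:=1/\ln c$, we call $\xi$ \emph{heavy} if
\begin{equation}\label{eq:heavy}
\|\xi\|>\frac{\theta D+(1-\theta)\,n(\xi)}c+c^5\,m(\xi).
\end{equation}
In the reduction, $m(\xi)$ will be negligible and $n(\xi)$ will be at most
$D$, but both only on average over all gadgets. For this reason, the threshold
in~\eqref{eq:heavy} is affine in these two quantities.

\begin{lem}\label{lem:random}
If $\xi$ is heavy, then a uniformly random map $h\colon A\to[D]$ is overloaded
with probability at least $\eta:=(324\,\e^{13}c^9\,c!)^{-1}$.
\end{lem}

\begin{proof}
Write $n:=n(\xi)$ and $m:=m(\xi)$. As $\|\xi\|\le\min\{n,D\}$,
inequality~\eqref{eq:heavy} implies
\begin{equation}\label{eq:sizes}
\min\{n,D\}>c^5m\qquad\text{and}\qquad n>\theta D/c\ge D/c^2.
\end{equation}
Let $I$ consist of the $\min\{n,6D\}$ pairs of largest weight, and define
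\[
\delta:=\frac{|I|}D\in[c^{-2},6],\qquad
y:=\frac n{\theta D+(1-\theta)n},\qquad\beta:=cy.
\]
The average weight in $I$ is at least $\|\xi\|/n>1/\beta$. Let
$\Lambda:=\ln c-1=(1-\theta)/\theta\ge1$. Then
\begin{equation}\label{eq:y}
\frac\delta6\le\min\Bigl\{1,\frac nD\Bigr\}\le y\le\frac1{1-\theta}
=1+\frac1\Lambda\le2.
\end{equation}

We claim that $y(\Lambda+\ln(y/\delta))\le\Lambda$. If $n\le6D$, then
$\delta=n/D$, and the definition of $y$ gives
$\theta y/\delta+(1-\theta)y=1$, i.e., $y/\delta=1+\Lambda(1-y)$. Hence,
$y(\Lambda+\ln(y/\delta))\le\Lambda y(2-y)\le\Lambda$. If $n>6D$, then
$y/\delta\le1/3<1/\e$, and
$y(\Lambda+\ln(y/\delta))\le(1+1/\Lambda)(\Lambda-1)\le\Lambda$. This proves
the claim. Multiplying it by $c$ and exponentiating, we get
\begin{equation}\label{eq:factorial}
\Bigl(\frac\beta{\e\delta}\Bigr)^\beta\le\Bigl(\frac c\e\Bigr)^c\le c!.
\end{equation}

Let $\ell:=\lceil\beta\rceil+1$, so that $\beta+1\le\ell\le\beta+2\le3c$. Call
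a set of $\ell$ pairs from $I$ a \emph{witness} if their labels are distinct
and their total weight exceeds $1$. To count witnesses, draw $\ell$ pairs from
$I$ independently and uniformly. Their total weight is at most $\ell$, and its
expectation is at least $\ell/\beta\ge1+\frac1{2c}$. It therefore exceeds $1$
with probability at least $\frac1{2c\ell}\ge\frac1{6c^2}$. By~\eqref{eq:sizes}
and $c\ge54$, the probability that two draws have the same label is at most
\[
\binom\ell2\frac m{|I|}\le\frac9{2c^3}\le\frac1{12c^2}.
\]
Thus, there are at least $|I|^\ell/(12c^2\,\ell!)$ witnesses.

For a witness $Q$, consider the event that $\{(a,h(a))\mid a\in A\}\cap I=Q$.
These events are pairwise disjoint, and $h$ is overloaded in each of them. Let
$m_a$ be the number of pairs in $I$ with label $a$. By~\eqref{eq:sizes}, we
have $m_a\le D/2$, so each event has probability at least
\[
D^{-\ell}\prod_{a\in A}\Bigl(1-\frac{m_a}D\Bigr)
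\ge D^{-\ell}\e^{-2\delta}\ge D^{-\ell}\e^{-12}.
\]
Consequently,
\begin{equation}\label{eq:prob}
\Pr[h\text{ is overloaded}]\ge\frac{\e^{-12}}{12c^2}\cdot
\frac{\delta^\ell}{\ell!}.
\end{equation}

By~\eqref{eq:y}, we have $\beta/(\e\delta)\ge c/(6\e)\ge1$. Using
$\ell!\le\e\ell(\ell/\e)^\ell$ and $(1+2/\beta)^\beta\le\e^2$, we obtain
\[
\frac{\ell!}{\delta^\ell}
\le\e\ell\Bigl(\frac{\beta+2}{\e\delta}\Bigr)^{\beta+2}
\le\e\ell\Bigl(\frac{\beta+2}\delta\Bigr)^2
\Bigl(\frac\beta{\e\delta}\Bigr)^\beta
\overset{\eqref{eq:factorial}}{\le}3\e c\,(3c^3)^2\,c!=27\e\,c^7\,c!.
\]
Substituting this into~\eqref{eq:prob} completes the proof.
\end{proof}

A small family of maps now detects all heavy weightings simultaneously.

\begin{prop}\label{prop:gadget}
There is a set $H$ of $O((D|A|)^2c^{11}\,c!)$ maps $A\to[D]$ such that every
heavy weighting overloads some $h\in H$. The implied constant is absolute.
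\end{prop}

\begin{proof}
Identify each map with the incidence vector of its graph in
$\R^{A\times[D]}$. The maps overloaded by $\xi$ are those in the open
halfspace $\{\zeta\mid\langle\xi,\zeta\rangle>1\}$. By Lemma~\ref{lem:random},
it suffices to apply Theorem~\ref{thm:net} with $\nu=D|A|$ and the value
$\eta$ of that lemma. The bound on $|H|$ follows from
$\log(\nu/\eta)=O(\nu c^2)$.
\end{proof}

\subsection{The Reduction}

We place one copy of the gadget at every vertex of $W$.

\begin{prop}\label{prop:gap}
There is an absolute constant $K_0\in\N$ such that, for all fixed integers
$c\ge54$ and $\alpha\ge(c+K_0)!$, it is NP-hard to distinguish instances of
\problem{} with $\opt_k=k$ from those with $\opt_k<k/(c-2)$. The instances
have capacities in $\{0,1\}$ and no directed path with more than two arcs.
\end{prop}

\begin{proof}
Let $q$ be minimal with $2^{-\gamma q}\le c^{-9}$, and take an instance from
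Theorem~\ref{thm:labelcover}. Then $d$, $D$, and $|A|$ are bounded by
$c^{O(1)}$. Let $H$ be as in Proposition~\ref{prop:gadget}. It depends only on
$c$ and can be built into the reduction. For each $w\in W$, fix a bijection
$p_w$ from the neighbors of $w$ to $[D]$.

\emph{Construction.} Let $T:=U\times\Sigma$ and $k:=|U|$. The label cover
instance thus has $dk=D|W|$ edges. We define the following subsets of $T$,
which we call \emph{constraints}:
\begin{alignat*}{2}
C_u&:=\{u\}\times\Sigma&&\text{for }u\in U,\\
C_{w,h}&:=\{(u,\sigma)\mid uw\text{ is an edge and }
h(\pi_{uw}(\sigma))=p_w(u)\}\qquad&&\text{for }w\in W,\ h\in H.
\end{alignat*}
Each $w\in W$ shares a neighbor with fewer than $dD$ other vertices. We can
therefore color $W$ greedily with $dD$ colors such that vertices of the same
color have no common neighbor. Form one group consisting of all $C_u$. For
each color and each $h\in H$, form another group consisting of the $C_{w,h}$
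with $w$ of that color. The constraints within a group are pairwise disjoint.
For a suitable absolute constant $K_0$, the number of groups is
\[
1+dD|H|\le c^{K_0}\,c!\le(c+K_0)!\le\alpha.
\]
We add empty groups until there are exactly $\alpha$.

The network has the source $s$, the sinks $T$, and one vertex for each
constraint. Commodity $i$ has capacity $1$ on the arcs $(s,C)$ and $(C,t)$ for
every constraint $C$ of group $i$ and every $t\in C$. It also has capacity $1$
on the arc $(s,t)$ if no constraint of group $i$ contains $t$. All its other
capacities are $0$. Then $P_i$ consists of the vectors $x\in[0,1]^T$ with
$x(C)\le1$ for all $C$ in group $i$, and
\begin{equation}\label{eq:packing}
P=\{x\in\R_{\ge0}^T\mid x(C)\le1\text{ for all constraints }C\}.
\end{equation}
In particular, $\opt_k\le k$.

\emph{Completeness.} Suppose that the labels $\sigma_u$ and $a_w$ satisfy all
edges, and let $X:=\{(u,\sigma_u)\mid u\in U\}$. If
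$(u,\sigma_u)\in C_{w,h}$, then $p_w(u)=h(a_w)$, which determines $u$. So
every constraint contains at most one element of $X$, and $f(X)=|X|=k$.

\emph{Soundness.} Suppose that the value of the label cover instance is at
most $c^{-9}$, and let $x\in P$ with $|\supp x|\le k$. At most $k/c^2$ of the
sets $C_u$ contain more than $c^2$ elements of $\supp x$. Let $x'$ arise from
$x$ by setting it to zero on these sets. Since $x(C_u)\le1$, we have
\begin{equation}\label{eq:prune}
x(T)\le x'(T)+k/c^2.
\end{equation}
For $w\in W$, a neighbor $u$ of $w$, and $a\in A$, define
\[
\xi_w(a,p_w(u)):=\sum_{\sigma\colon\pi_{uw}(\sigma)=a}x'_{(u,\sigma)}.
\]
The port $p_w(u)$ has total weight $x'(C_u)\le1$, so $\xi_w$ is a weighting.
For every $h\in H$, we have $\sum_a\xi_w(a,h(a))=x'(C_{w,h})\le1$. By
Proposition~\ref{prop:gadget}, $\xi_w$ is not heavy. Every sink contributes to
exactly one pair at each of $d$ vertices of $W$, and so
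\begin{equation}\label{eq:sums}
\sum_{w\in W}\|\xi_w\|=d\,x'(T)\qquad\text{and}\qquad
\sum_{w\in W}n(\xi_w)\le dk.
\end{equation}

To bound the numbers $m(\xi_w)$, we construct a random labeling. Each $w$
receives a label attaining the maximum in the definition of $m(\xi_w)$. Each
$u$ receives a uniformly random label among the at most $c^2$ labels $\sigma$
with $x'_{(u,\sigma)}>0$, or an arbitrary label if there is none. At each $w$,
there are $m(\xi_w)$ edges that are satisfied with probability at least
$c^{-2}$ each. No labeling satisfies more than $c^{-9}dk$ edges, so
\begin{equation}\label{eq:agree}
\sum_{w\in W}m(\xi_w)\le c^{-7}dk.
\end{equation}
We now sum the negation of~\eqref{eq:heavy} over $W$. With~\eqref{eq:sums},
\eqref{eq:agree}, and $D|W|=dk$, this gives
\[
d\,x'(T)\le\frac{\theta dk+(1-\theta)dk}c+\frac{dk}{c^2}.
\]
By~\eqref{eq:prune}, we conclude that $x(T)\le k(c+2)/c^2<k/(c-2)$.
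\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\alpha$ be so large that $c:=\kappa(\alpha)-K_0-1\ge54$. Then
$(c+K_0)!<\alpha$ by the minimality of $\kappa(\alpha)$. Since $f$ can be
evaluated by linear programming, an algorithm with approximation ratio at most
$c-2$ distinguishes the two cases of Proposition~\ref{prop:gap}. The theorem
follows with $K:=K_0+3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matching}]
The degree constraints of each of the $\alpha$ vertex classes define a
polymatroid on the edges, so Theorem~\ref{thm:upper} applies. Conversely,
regard the constraints of group $i$ in the proof of
Proposition~\ref{prop:gap} as the vertices of class $i$. Regard each sink as
the edge formed by the constraints containing it, and give it a private vertex
in every class that it misses. Then~\eqref{eq:packing} is the fractional
matching polytope of an $\alpha$-partite, $\alpha$-uniform hypergraph, and the
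lower bound carries over.
\end{proof}

\section{Outlook}

The greedy ratios of $\alpha$-dimensional matching and of \problem{} agree up
to a factor $1+o(1)$, while their approximation thresholds are exponentially
far apart. Augmentability thus describes the greedy algorithm on the flow
problem exactly, but not the complexity of the problem. It would be
interesting to know which other augmentable objectives admit an efficiently
computable surrogate as in Proposition~\ref{prop:augment}.

Two quantitative questions remain. First, we did not optimize the constant
$K$, and our lower bound says nothing about small $\alpha$. In particular, we
do not know whether the greedy ratio $2\frac{\e^2}{\e^2-1}$ can be improved
for two commodities. Second, the guarantee of Theorem~\ref{thm:incremental}
matches $\kappa(\alpha)$ only in the leading term. We leave open whether one
efficiently computable ordering can achieve the ratio $\kappa(\alpha)+O(1)$
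for all cardinalities.

\end{document}
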